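# A deterministic mimicking theorem for diffusion processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability-flow ODE of a diffusion may fail to generate a deterministic flow when the drift is rough or the initial law is singular. We determine when some well-posed ordinary differential equation has the required marginals.

Consider a curve of probability measures whose densities at positive times are locally bounded above and below. We prove that it is the marginal flow of a well-posed ODE with integrable velocity if and only if its initial law has no atoms and it solves a continuity equation with integrable flux. Well-posed fields are then generic among all velocity fields with these marginals, even when none of those fields has bounded variation. Their flows are unique, stable and almost everywhere invertible.

This gives a deterministic counterpart of Gyöngy's mimicking theorem. For an Itô process with locally bounded, possibly path-dependent drift and Lipschitz elliptic diffusion matrix, an arbitrarily small divergence-free correction of the probability flux yields a well-posed ODE with exactly the same marginals. No regularity of the drift or the score is assumed, and the atomless initial law may be singular. Counterexamples show that the correction is needed and that no weaker modulus of continuity of the diffusion matrix suffices.

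*Keywords:* probability-flow ODE; mimicking theorems; continuity equation; Lagrangian flows; Baire category.

## 1. Mimicking diffusions with well-posed differential equations

### 1.1 The deterministic mimicking problem

Consider an Itô process in $\mathbb R^d$,
$$dX_t=f_t\,dt+\sigma(t,X_t)\,dW_t,\qquad t\in[0,T],\tag{1.1}$$
with marginal laws $\mu_t$ and densities $p_t$ for $t>0$. Gyöngy's theorem [22] reproduces these marginals by a stochastic differential equation with drift $\bar f(t,x)=\mathbb E[f_t\mid X_t=x]$. Score-based generative models [28] go further and remove the noise. With $\Sigma=\sigma\sigma^\top$, the Fokker–Planck equation can be written as
$$\partial_tp+\nabla\cdot(p\,v)=0\tag{1.2}$$
with velocity
$$v^{\rm PF}=\bar f-\tfrac12\nabla\cdot\Sigma-\tfrac12\Sigma\nabla\log p.\tag{1.3}$$
One therefore expects the *probability-flow ODE* (PF-ODE) $\dot Z_t=v^{\rm PF}(t,Z_t)$ to transport $\mu_0$ onto $\mu_t$.

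Cont [16] presented this construction as a deterministic version of Gyöngy's idea and identified a gap in it. The density flow is well defined for drifts with almost no regularity. His flow theorem for the ODE needs a drift of bounded variation, a divergence bound, a bounded initial density and regularity of the score $\nabla\log p$. He attributes the difference to regularisation by noise, which is unavailable to the ODE.

For $d\ge2$, however, the marginals do not determine the velocity. If $\nabla\cdot j=0$, then $v+j/p$ also solves (1.2). A mimicking theorem should thus answer the following question.

> Which marginal flows are generated by a well-posed ordinary differential equation?

### 1.2 Contributions

We answer this question for all marginal flows whose densities are locally bounded above and below at positive times. Well-posedness is understood in the almost-everywhere sense of DiPerna–Lions theory, with $\mu_t$ as reference measure.

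Two conditions are clearly necessary for a flow with integrable velocity. The law $\mu_0$ must have no atoms, and some process with absolutely continuous paths of finite expected length must have the marginals $\mu_t$. Our main result, Theorem 5.1, states that **these two conditions are sufficient**. Moreover, well-posed fields are residual, and hence dense, among the solutions $v$ of (1.2).

Theorem 6.1 applies this result to (1.1). It requires no derivative of the drift, no bound on its divergence and no hypothesis on the score. It covers atomless initial laws carried by submanifolds or fractals. Thus regularisation by noise does survive the passage to an ODE, provided the probability flux may be changed by an arbitrarily small divergence-free term.

The diffusion matrix is assumed to be Lipschitz in space. Proposition 7.2 shows that this modulus of continuity is optimal.

### 1.3 Relation with previous research

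The theory of DiPerna–Lions [19] and Ambrosio [2], and its developments [10, 3], derive well-posedness of a given field from its Sobolev, BV or similar regularity. This is the approach of [16], and of [17] for reflected diffusions. It cannot give our theorem: there are diffusions with bounded drift whose marginals admit no BV velocity at all (Proposition 7.2(b)).

Generic uniqueness goes back to Orlicz [26]. It has been studied for continuity equations by Lions [23], Bernard [9], Bianchini–Zizza [11] and Cianfrocca–Modena [15]. Our use of Baire's theorem follows this tradition. In those settings smooth fields are dense and supply the well-posed approximants. When a rough density is prescribed, there may be no smooth admissible field, and the existence of even one well-posed field is the main difficulty.

The superposition principle [5, 7] represents solutions of (1.2) by random integral curves, which need not be determined by their starting points. Deterministic representations are known in special situations:

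- In dimension one they come from quantiles [13, 16, 21].
- For constant density, generalized flows can be approximated by deterministic ones [27, 6].
- For bounded velocities and globally bounded, nondegenerate densities on convex domains or the torus, the time regularity of Brenier maps [24, 4] produces trajectories.

These results do not provide a well-posed ODE for general rough densities or singular initial laws.

Our proof traps a fixed fraction of the mass in small moving balls that no solution can enter or leave. Tubes with small lateral flux were used to prove uniqueness by Bianchini and Bonicatto [10]; here we create such tubes by changing the field. To keep the balls apart we use the monotonicity of optimal matchings, as in McCann [25] and in the motion-planning method of Turpin, Michael and Kumar [29]. At the initial time we exchange small boxes, in the spirit of [27, 14].

### 1.4 Outline

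Section 2 gives the definitions. Section 3 proves generic uniqueness for the continuity equation at positive times, and Section 4 constructs the corresponding flows. Section 5 treats the initial time and proves the main theorem. Section 6 applies it to Itô processes. Section 7 contains counterexamples, and Section 8 discusses generative models. Two lemmas are proved in the appendices.

## 2. Definitions and assumptions

Throughout, $(\mu_t)_{t\in[0,T]}$ is a narrowly continuous curve of probability measures on $\mathbb R^d$. The operators $\nabla$ and $\nabla\cdot$ act in space, $\mathcal L^d$ is Lebesgue measure, and $B_r$ is the open ball of radius $r$. Boxes and cubes have sides parallel to the axes.

**Assumption (N) (Nondegeneracy).** For $t>0$ we have $\mu_t=p_t\mathcal L^d$, where $p$ is Borel and both $p$ and $1/p$ are locally bounded on $(0,T]\times\mathbb R^d$.

No continuity of $p$ is required, and the bounds may degenerate as $t\downarrow0$.

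**Definition 2.1 (Admissible velocities).** For $1\le q<\infty$, let $\mathcal V_q$ be the set of vector fields $v$, modulo null sets, which solve (1.2) in distributions on $(0,T)\times\mathbb R^d$ and satisfy
$$\|v\|_1:=\int_0^T\!\!\int|v|\,p\,dx\,dt<\infty,\qquad \|v\|_{q,\delta}^q:=\int_\delta^T\!\!\int|v|^qp\,dx\,dt<\infty\quad\text{for all }\delta>0.$$

With these seminorms, $\mathcal V_q$ is either empty or a closed affine subspace of a Fréchet space. By Baire's theorem, its residual subsets are dense.

**Definition 2.2 (Well-posedness).** Let $v\in\mathcal V_1$. A *dominated solution* on $[a,b]\subset[0,T]$ is a narrowly continuous curve of signed measures $\rho_t=\theta_t\mu_t$, with $\theta$ bounded, such that $\partial_t\rho+\nabla\cdot(v\rho)=0$ on $(a,b)\times\mathbb R^d$. The field $v$ is *well posed* on an interval $I$ if, for every $[a,b]\subset I$, a dominated solution on $[a,b]$ that vanishes at one time vanishes at all times.

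Theorem 4.1 shows that this property yields a unique, stable and invertible flow. The reference measure has to be $\mu_t$ rather than $\mathcal L^d$. Indeed, $\mu_0$ may be singular, and the example in [16, Section 6] shows that trajectories need not exist outside its support.

Every dominated solution satisfies, for $a\le s<t\le b$,
$$\int\phi_t\,d\rho_t-\int\phi_s\,d\rho_s=\int_s^t\!\!\int\theta\,(\partial_r\phi+v\cdot\nabla\phi)\,p\,dx\,dr.\tag{2.1}$$
By cutoff and mollification, this holds for every bounded Lipschitz $\phi$. If $s>0$, it also holds for continuous, compactly supported $\phi$ on $[s,t]\times\mathbb R^d$ with $\nabla\phi\in L^\infty$ and $\partial_r\phi\in L^1$. This is because $p$ is locally bounded and $pv\in L^1$.

**Lemma 2.3 (Compactness).** Let $v^n\to v$ in $\mathcal V_1$, and let $\theta^n\mu$ be dominated solutions for $v^n$ on $[a,b]$ with $|\theta^n|\le1$. Along a subsequence, $\theta^n_t\to\theta_t$ weakly-$*$ in $L^\infty(\mu_t)$ for every $t$, and $\theta\mu$ is a dominated solution for $v$.

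*Proof.* For $\varphi\in C_c^1$, the functions $t\mapsto\int\varphi\,\theta_t^n\,d\mu_t$ are equicontinuous by (2.1). A diagonal argument gives the subsequence. Since $pv^n\to pv$ in $L^1$, we can pass to the limit in (2.1). ∎

An *integral curve* of $v$ is an absolutely continuous $\gamma$ with $\dot\gamma_t=v(t,\gamma_t)$ for a.e. $t$. We write $e_t(\gamma)=\gamma_t$.

**Theorem 2.4 (Superposition [5, Theorem 3.4]).** Let $(\nu_t)_{t\in[a,b]}$ be a narrowly continuous curve of probability measures with $\partial_t\nu+\nabla\cdot(w\nu)=0$ and $\int_a^b\int|w|\,d\nu_t\,dt<\infty$. Then some probability measure $\eta$ on integral curves of $w$ satisfies $(e_t)_\#\eta=\nu_t$ for all $t$.

## 3. Eulerian viewpoint: generic uniqueness at positive times

**Theorem 3.1.** Assume (N) and let $1\le q<\infty$. The fields that are well posed on $(0,T]$ form a residual subset of $\mathcal V_q$.

Suppose a solution starts from zero and later becomes positive on most of an open set. A small perturbation of the field will create invariant balls that fill a definite fraction of this set. For the perturbed field, a solution starting from zero has integral zero on each ball, so it cannot behave in the same way. The key point is that the fraction does not depend on the size of the perturbation.

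We assume $d\ge2$ until Section 3.4.

### 3.1 Making a moving ball invariant

**Lemma 3.2.** Let $v\in\mathcal V_q$, $0<a<b\le T$, $h>0$, and let $c:[a,b]\to\mathbb R^d$ be Lipschitz. Suppose that $0<\lambda\le p\le\Lambda$ on the tube
$$\mathcal T=\{(t,x):a\le t\le b,\ |x-c(t)|<h\},$$
and put $M_*=\lambda|B_{h/2}|$. There are $M\in(M_*/2,M_*)$ and a field $j$ vanishing outside $\mathcal T$ such that
$$\nabla\cdot j=0,\qquad\|j\|_{L^q}\le C(d,q,\lambda,\Lambda)\,\|v-\dot c\|_{L^q(\mathcal T)},\tag{3.1}$$
and the following holds. Let $D_t\subset B_{h/2}(c(t))$ be the ball centred at $c(t)$ with $\mu_t(D_t)=M$. If $u\in\mathcal V_1$ equals $v+j/p$ on $\mathcal T$, then every dominated solution for $u$ on $[a,b]$ satisfies
$$\rho_a(D_a)=\rho_b(D_b).$$

*Proof.* Constants depend only on $d,q,\lambda,\Lambda$. Write $x=c(t)+r\omega$ with $\omega\in S=S^{d-1}$, and let $n=p\,(v-\dot c)$.

*Step 1: the radial equation.* Define
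$$F(t,r)=\mu_t(B_r(c(t))),\qquad P=r^{d-1}\!\int_Sp\,d\omega,\qquad J=r^{d-1}\!\int_Sn\cdot\omega\,d\omega.$$
The function $F$ is continuous and $\partial_rF=P$. Also $\partial_tF=-J$, as one sees by testing (1.2) with $\int_{|x-c(t)|}^\infty\xi(t,r)\,dr$ for $\xi\in C_c^\infty((a,b)\times(0,h))$.

The flux across a sphere that moves so as to enclose constant mass is
$$k(t,r,\omega)=r^{d-1}\big(n\cdot\omega-pJ/P\big).$$
It has mean zero on $S$. Since $|pJ/P|$ is at most $\Lambda/\lambda$ times the spherical average of $|n|$,
$$\|k(t,r,\cdot)\|_{L^q(S)}\le Cr^{d-1}\|n(t,c(t)+r\,\cdot)\|_{L^q(S)}.$$

*Step 2: choice of the mass.* For $m\in(M_*/2,M_*)$, let $r(t,m)$ solve $F(t,r)=m$. The bounds on $p$ give
$$2\alpha h<r(t,m)<h/2,\qquad\alpha=\tfrac14(\lambda/2\Lambda)^{1/d}.$$
Let $K(m)$ be the function $(t,\omega)\mapsto k(t,r(t,m),\omega)$ on $(a,b)\times S$. Using $dm=P\,dr$ and $P\le Cr^{d-1}$, we get
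$$\int_{M_*/2}^{M_*}\|K(m)\|_{L^q}^q\,dm\le Ch^{(d-1)q}\|n\|_{L^q(\mathcal T)}^q.$$
We can therefore choose a Lebesgue point $M$ of the $L^q$-valued map $K$ such that $k_0=K(M)$ satisfies
$$\|k_0\|_{L^q}^q\le Ch^{(d-1)q-d}\|n\|_{L^q(\mathcal T)}^q.\tag{3.2}$$

*Step 3: the correction.* The sphere is connected and $k_0(t,\cdot)$ has mean zero. Hence $\tau=\nabla_S\Delta_S^{-1}k_0$ is a tangent field with $\operatorname{div}_S\tau=k_0$. The gradient of the Green function of $S$ is bounded by the integrable kernel $C|\omega-\omega'|^{2-d}$. Thus $\|\tau\|_{L^q}\le C\|k_0\|_{L^q}$, including when $q=1$.

Take $\chi\in C_c^\infty((\alpha h,h);[0,1])$ with $\chi=1$ on $[2\alpha h,h/2]$ and $|\chi'|\le C/h$. Set
$$j=-r^{1-d}\chi(r)\,k_0(t,\omega)\,\omega+r^{2-d}\chi'(r)\,\tau(t,\omega).$$
Then $\nabla\cdot j=r^{1-d}\chi'\,(-k_0+\operatorname{div}_S\tau)=0$ in distributions. Moreover $\|j\|_{L^q}^q\le Ch^{d-(d-1)q}\|k_0\|^q_{L^q}$, so (3.2) gives (3.1).

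*Step 4: invariance.* Let $0<\delta<M_*-M$. Let $H$ equal $1$ on $(-\infty,M]$, equal $0$ on $[M+\delta,\infty)$, and be affine in between. The function $\phi(t,x)=H(F(t,|x-c(t)|))$ is supported in $\mathcal T$ and is allowed in (2.1). Since $\chi=1$ wherever $H'(F)\ne0$,
$$p\,(\partial_t\phi+u\cdot\nabla\phi)=H'(F)\big[-pJ+P\,(n+j)\cdot\omega\big]=H'(F)\,P\,r^{1-d}(k-k_0).$$
The $L^1$ norm of this expression is
$$\frac1\delta\int_M^{M+\delta}\|K(m)-K(M)\|_{L^1}\,dm,$$
which tends to zero as $\delta\downarrow0$. For each $t$ we have $\phi_t\to1_{D_t}$ a.e., so (2.1) proves the claim. ∎

### 3.2 Following a smooth flow without collisions

The trajectories of a smooth field can approach each other at a rate governed by its Lipschitz constant. We need curves whose separation depends only on a density bound.

**Lemma 3.3.** Let $w$ be a smooth, compactly supported field on $[a,b]\times\mathbb R^d$, with flow $\Phi_{s,t}$ from time $s$ to time $t$. Let $\nu_t=(\Phi_{a,t})_\#\nu_a$ be probability measures supported in $\overline B_R$ with $\nu_t\le D\mathcal L^d$. For large $N$, put
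$$h=\tfrac1{24}(2DN)^{-1/d}.$$
There are Lipschitz curves $c_1,\dots,c_N:[a,b]\to B_{R+2}$ such that:

1. $|c_i(t)-c_k(t)|\ge2h$ for all $t$ and all $i\ne k$;
2. $\frac1N\sum_i\delta_{c_i(t)}\to\nu_t$ narrowly as $N\to\infty$, for $t=a$ and $t=b$;
3. $\frac1N\sum_i\int_a^b|\dot c_i-w(t,c_i)|^q\,dt\to0$ as $N\to\infty$.

*Proof. Step 1: separated configurations.* Fix $t$ and take a grid of cubes $Q$ of side $s=N^{-1/(2d)}$. Round the numbers $N\nu_t(Q)$ up or down to integers $n_Q$ with sum $N$. For large $N$ we have $n_Q\le2DNs^d$. Divide each cube into $m^d$ equal subcubes, where
$$m=\lceil(2DN)^{1/d}s\rceil\le2(2DN)^{1/d}s,$$
and choose the centres of $n_Q$ of them.

The resulting set $\mathcal X_t$ has $N$ points, is $12h$-separated and lies in $B_{R+1/2}$. Only $O(\sqrt N)$ cubes carry mass, so its empirical measure converges to $\nu_t$.

*Step 2: interpolation.* Fix a partition $a=t_0<\dots<t_L=b$, independent of $N$. Choose it so fine that, for any two times $s,t$ in one step, $\Phi_{s,t}$ is $2$-Lipschitz and moves points by at most $1/2$.

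Consider a step $[t_l,t_{l+1}]$. Write $\mathcal X_{t_l}=\{x_i\}$ and $\Phi_{t_{l+1},t_l}(\mathcal X_{t_{l+1}})=\{y_i\}$, with the $y_i$ labelled so as to minimize $\sum_i|x_i-y_i|^2$. Both sets are $6h$-separated and lie in $B_{R+1}$. Both empirical measures converge to $\nu_{t_l}$, so their quadratic Wasserstein distance tends to zero. Since the points are bounded, it follows that
$$\frac1N\sum_i|x_i-y_i|^q\to0.\tag{3.3}$$

Optimality under transpositions gives $(x_i-x_k)\cdot(y_i-y_k)\ge0$. Put $\vartheta=(t-t_l)/(t_{l+1}-t_l)$ and $z_i(t)=(1-\vartheta)x_i+\vartheta y_i$. Then
$$|z_i-z_k|^2\ge\big((1-\vartheta)^2+\vartheta^2\big)(6h)^2\ge(4h)^2.$$
The curves $c_i(t)=\Phi_{t_l,t}(z_i(t))$ are therefore $2h$-separated. They join $\mathcal X_{t_l}$ to $\mathcal X_{t_{l+1}}$ inside $B_{R+2}$, and
$$|\dot c_i-w(t,c_i)|\le\frac{2|x_i-y_i|}{t_{l+1}-t_l}.$$
Concatenate the $L$ steps and use (3.3). ∎

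### 3.3 Proof of Theorem 3.1 for $d\ge2$

*Step 1: a countable family of closed sets.* Fix $0<a<b\le T$ in $T\mathbb Q$ and a rational $\kappa\in(0,1)$. Choose $R_0$ with $\mu_b(B_{R_0})>1-\kappa$, and put $R=R_0+\kappa^{-2}$. Choose $0<\lambda\le\Lambda$ with $\lambda\le p\le\Lambda$ on $[a,b]\times B_{R+3}$. Set
$$D=\frac\Lambda\kappa,\qquad\beta=\frac{\lambda|B_1|}{4\cdot48^d\,D}.$$
These constants depend only on $a,b,\kappa$. With $h$ and $M_*$ as in Lemmas 3.3 and 3.2, we have $\beta=NM_*/2$ for every $N$.

Let $U$ be a finite union of open rational boxes with $\mu_b(U)>3\kappa$. Let $E=E(a,b,\kappa,U)$ be the set of $v\in\mathcal V_q$ with $\|v\|_1\le1/\kappa$ that have a dominated solution on $[a,b]$ satisfying
$$|\theta|\le1,\qquad\theta_a=0,\qquad\int_U(\kappa-\theta_b)^+\,d\mu_b\le\frac{\kappa\beta}4.\tag{3.4}$$
The last integral is weakly lower semicontinuous in $\theta_b$, so $E$ is closed by Lemma 2.3.

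These sets contain every field for which forward uniqueness fails in $(0,T]$. To see this, suppose $\rho_s=0\ne\rho_t$ with $0<s<t$. Extend $\rho$ by zero before $s$. By continuity, there are $0<a<b$ in $T\mathbb Q$ with $\rho_a=0\ne\rho_b$. After multiplying by a constant, we may assume $|\theta|\le1$ and $\theta_b^+\ne0$.

For small rational $\kappa$, we then have $\|v\|_1\le1/\kappa$, and $A=\{\theta_b>\kappa\}$ satisfies $\mu_b(A)>3\kappa$. The integral in (3.4) is at most $2\mu_b(U\setminus A)$. Thus $v\in E$ once $\mu_b(U\triangle A)$ is small enough.

It remains to show that each $v\in E$ is a limit of fields outside $E$.

*Step 2: a smooth flow ending in $U$.* Extend $p|_{[a,b]}$ by $p_a$ before $a$ and by $p_b$ after $b$. Extend $pv|_{[a,b]}$ by zero. Mollify both in time and space with a compactly supported kernel of width $\varepsilon<1$, and set $w=(pv)^\varepsilon/p^\varepsilon$. Then $w$ is smooth, and
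$$\partial_tp^\varepsilon+\nabla\cdot(p^\varepsilon w)=0,\qquad\int_a^b\!\!\int|w|\,p^\varepsilon\le1/\kappa.$$
By (N), $w\to v$ in $L^q([a,b]\times B_{R+3})$ as $\varepsilon\to0$.

Let $\eta$ represent $p^\varepsilon$ by integral curves of $w$, as in Theorem 2.4. For small $\varepsilon$, the curves ending in $U\cap B_{R_0}$ have measure greater than $2\kappa$. By Markov's inequality, the curves longer than $\kappa^{-2}$ have measure at most $\kappa$. Hence the set $G$ of curves that stay in $B_R$ and end in $U$ has $\eta(G)\ge\kappa$.

The marginals $\nu_t$ of $\eta(\cdot\mid G)$ satisfy $\nu_t\le D\mathcal L^d$ and $\nu_b(U)=1$. They are transported by the flow of $w$, which we may cut off outside $B_{R+3}$.

*Step 3: the perturbation.* Apply Lemma 3.3 to $\nu$. For large $N$, the tubes $\mathcal T_i$ of radius $h$ around the curves $c_i$ are disjoint and lie in $[a,b]\times B_{R+3}$. Apply Lemma 3.2 in each tube, obtaining corrections $j_i$ and balls $D_t^i$. Put
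$$j=\sum_ij_i,\qquad u=v+j/p\in\mathcal V_q.$$
Since the tubes are disjoint and $Nh^d$ is constant,
$$\|j\|_{L^q}^q\le C\Big(\|v-w\|^q_{L^q([a,b]\times B_{R+3})}+h^q\operatorname{Lip}(w)^q+\frac1N\sum_i\int_a^b|\dot c_i-w(t,c_i)|^q\,dt\Big),$$
where $C$ depends on neither $\varepsilon$ nor $N$. We choose $\varepsilon$ small and then $N$ large. Because $j$ is supported in a fixed bounded set on which $p\ge\lambda$, this makes $u$ arbitrarily close to $v$ in $\mathcal V_q$.

*Step 4: the perturbed field is not in $E$.* The set $U$ is open and $\nu_b(U)=1$. For large $N$, at least half of the balls $D_b^i$ therefore lie in $U$. Their union $W$ satisfies $\mu_b(W)\ge\beta/2$.

Let $\theta\mu$ be any dominated solution for $u$ with $\theta_a=0$. Lemma 3.2 gives $\int_W\theta_b\,d\mu_b=0$. Consequently
$$\int_U(\kappa-\theta_b)^+\,d\mu_b\ge\int_W(\kappa-\theta_b)\,d\mu_b\ge\frac{\kappa\beta}2,$$
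and $u\notin E$.

Each $E$ is thus nowhere dense, and forward uniqueness is residual. Exchanging the roles of $a$ and $b$ gives the same conclusion for backward uniqueness. ∎

### 3.4 Dimension one

For $d=1$, the usual quantile argument applies to any $v\in\mathcal V_1$; compare [21]. The function $F(t,x)=\mu_t((-\infty,x])$ satisfies $\partial_xF=p$ and $\partial_tF=-pv$. For $H\in C_c^1(0,1)$, the function $\phi=H(F)$ is allowed in (2.1) at positive times, and $\partial_t\phi+v\,\partial_x\phi=0$. Hence $\int H(F_t)\,d\rho_t$ is constant for $t>0$.

Each $F_t$ with $t>0$ is a homeomorphism onto $(0,1)$, so $v$ is well posed on $(0,T]$. If $\mu_0$ has no atoms, then $F_t\to F_0$ uniformly. The constancy then extends to $t=0$, and $v$ is well posed on $[0,T]$.

## 4. Lagrangian viewpoint: the flow of a well-posed field

The passage from the continuity equation to the ODE follows Ambrosio's method [2, 5]. We include the argument for the reference measures $\mu_t$. It does not use the bounds in (N).

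**Theorem 4.1.** Let $v\in\mathcal V_1$ be well posed on $[a,T]$, where $a\ge0$. There are Borel maps $Z_{s,t}$, for $s,t\in[a,T]$ in either order, with the following properties.

1. *Existence and invertibility.* For every $s$ and $\mu_s$-a.e. $x$, the curve $t\mapsto Z_{s,t}(x)$ is an integral curve of $v$ with $Z_{s,s}(x)=x$. Moreover,
$$(Z_{s,t})_\#\mu_s=\mu_t,\qquad Z_{t,r}\circ Z_{s,t}=Z_{s,r}\quad\mu_s\text{-a.e.}$$
2. *Representation.* Every dominated solution on a subinterval of $[a,T]$ satisfies $\rho_t=(Z_{s,t})_\#\rho_s$.
3. *Uniqueness.* Let $\eta'$ be a finite measure on integral curves of $v$ with $(e_t)_\#\eta'\le C\mu_t$ for all $t$. Then, for each $s$, $\eta'$-a.e. curve satisfies $\gamma=Z_{s,\cdot}(\gamma_s)$.
4. *Stability.* Let $v^n$ be any Borel fields with $\|v^n-v\|_1\to0$. Let $Z^n_\cdot(x)$ be Borel families of integral curves of $v^n$ with $Z_s^n(x)=x$ and $(Z_t^n)_\#\mu_s\le C\mu_t$ for all $t,n$. Then $\sup_t|Z_t^n-Z_{s,t}|\to0$ in $\mu_s$-probability.

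*Proof.* Let $\eta$ represent $\mu$ as in Theorem 2.4. For any bounded Borel function $G$ on path space, $r\mapsto(e_r)_\#(G\eta)$ is a dominated solution. Take
$$G=\psi(\gamma_t)-\mathbb E_\eta[\psi(\gamma_t)\mid\gamma_s]$$
with $\psi$ bounded and Borel. The corresponding solution vanishes at time $s$, and hence at time $t$. Therefore $\mathbb E_\eta[G^2]=\mathbb E_\eta[G\,\psi(\gamma_t)]=0$.

Using countably many $\psi$ and $t$, we find that the whole path is $\eta$-a.s. a Borel function $Z_{s,\cdot}(\gamma_s)$ of its position at time $s$. This proves (1).

For (2), note that $\rho_t$ and $(Z_{s,t})_\#\rho_s$ are dominated solutions that agree at time $s$. For (3), apply (2) to $(e_t)_\#(\psi(\gamma_s)\eta')$ for every bounded $\psi$. This shows that the law of $(\gamma_s,\gamma_t)$ under $\eta'$ is carried by the graph of $Z_{s,t}$.

For (4), let $\eta^n$ be the law of $Z^n$ under $\mu_s$. We have
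$$\mathbb E_{\eta^n}\int(|\dot\gamma_t|-K)^+\,dt\le C\iint(|v^n|-K)^+p,$$
and the right side tends to zero as $K\to\infty$, uniformly in $n$. Thus $(\eta^n)$ is tight. Any limit $\eta'$ has marginals at most $C\mu_t$. For bounded continuous $w$, it also satisfies
$$\int1\wedge\Big|\gamma_t-\gamma_s-\int_s^tw(r,\gamma_r)\,dr\Big|\,d\eta'\le C\|v-w\|_1.$$
Letting $w\to v$ shows that $\eta'$ is carried by integral curves of $v$. By (3), the laws of $(x,Z^n_\cdot(x))$ converge to the law of $(x,Z_{s,\cdot}(x))$. Narrow convergence of graph measures with a fixed first marginal implies convergence in probability [7, Lemma 5.4.1]. ∎

**Remark 4.2.** Assume (N), and suppose that $v$ has a regular Lagrangian flow in the Lebesgue sense on $[a,T]$, with $a>0$. Its restriction to the trajectories that stay in a given ball satisfies the hypothesis of (3). It therefore coincides with $Z$.

## 5. The initial time and the mimicking theorem

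**Theorem 5.1 (Deterministic mimicking).** Under (N), the following are equivalent.

- **(a)** The law $\mu_0$ has no atoms, and there is a process $Y$ with absolutely continuous paths, $\mathbb E\int_0^T|\dot Y_t|\,dt<\infty$ and $\operatorname{Law}(Y_t)=\mu_t$ for all $t$.
- **(b)** The law $\mu_0$ has no atoms, and $\mathcal V_1\ne\emptyset$.
- **(c)** Some $v\in\mathcal V_1$ is well posed on $[0,T]$.

When these conditions hold, the fields that are well posed on $[0,T]$ are residual in $\mathcal V_q$ for every $1\le q<\infty$.

The constants of Section 3 degenerate as $t\downarrow0$, so the initial time needs a different argument. We rearrange the mass rapidly near one small time, during which the density is almost constant in time.

Fix a probability density $\pi$ and Borel functions $g,g':\mathbb R^d\to[0,1]$. A *transition* from $g$ to $g'$ is a pair $(j,\phi)$ on $[0,1]\times\mathbb R^d$. Here $j$ is a bounded, compactly supported field with $\nabla\cdot j=0$, and $\phi$ is Lipschitz with values in $[0,1]$. The *cost* of the transition is $\|j\|_{L^1}$. Its *defect* is
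$$\int|\phi_0-g|\,\pi+\|\pi\,\partial_s\phi+j\cdot\nabla\phi\|_{L^1}+\int|\phi_1-g'|\,\pi.$$

Both quantities are unchanged when time is rescaled and $j$ is rescaled accordingly. Two transitions can be concatenated by inserting a linear interpolation of $\phi$, with $j=0$, between them. Cost and defect are subadditive under this operation.

**Lemma 5.2 (Local rearrangement).** Let $d\ge2$, and let $C_1,\dots,C_n$ be disjoint open cubes of side $\ell$. Suppose that Borel sets $A_0,A_1$ agree outside these cubes and have the same $\pi$-mass in each of them. For every $\varepsilon>0$, there is a transition from $1_{A_0}$ to $1_{A_1}$ with defect at most $\varepsilon$ and cost at most $c_d\ell$, where $c_d$ depends only on $d$.

The proof is in Appendix A.

*Proof of Theorem 5.1.* If (a) holds, then $v(t,x)=\mathbb E[\dot Y_t\mid Y_t=x]$ belongs to $\mathcal V_1$, which gives (b). If (c) holds, then $Y_t=Z_{0,t}$ under $\mu_0$ is a process as in (a). Moreover $\mu_0$ has no atoms, since its image $\mu_T$ has none.

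It remains to prove the residuality statement when $\mu_0$ has no atoms. This also shows that (b) implies (c). By Section 3.4, we may assume $d\ge2$.

*Step 1: reduction.* Fix $b\in T\mathbb Q\cap(0,T]$, a rational box $A$ and a rational $\kappa>0$. Let $E_0$ be the set of $v\in\mathcal V_q$ that have a dominated solution on $[0,b]$ with
$$|\rho_t|\le\mu_t,\qquad\rho_0=0,\qquad\rho_b(A)\ge\kappa.$$
This set is closed by Lemma 2.3. A field that is well posed on $(0,T]$ and belongs to none of these countably many sets is well posed on $[0,T]$.

By Theorem 3.1, it is enough to approximate each $v$ that is well posed on $(0,T]$ by fields outside $E_0$. Given $\ell>0$, we construct $u\in\mathcal V_q\setminus E_0$ such that
$$\|u-v\|_1\le c_d\ell,\qquad u=v\ \text{ for }t\ge\ell.\tag{5.1}$$
Such fields converge to $v$ in $\mathcal V_q$ as $\ell\to0$.

*Step 2: finitely many test functions.* Put $\varepsilon=\kappa/10$. Translate a grid of side $\ell$ so that the hyperplanes of all its dyadic refinements are $\mu_0$-null. Choose open cubes $C_1,\dots,C_n$ of this grid whose union has complement of $\mu_0$-mass less than $\varepsilon$. Since $\mu_0$ has no atoms, we can divide them into finitely many dyadic cells, each of $\mu_0$-mass less than $\varepsilon/n$.

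For each union $G$ of cells, choose a Lipschitz function $\psi_G$ with values in $[0,1]$ such that $\int|\psi_G-1_G|\,d\mu_0<\varepsilon$. Let $L$ be the largest of their finitely many Lipschitz constants.

By narrow continuity, all these strict inequalities also hold for $\mu_t$ when $t$ is small. Choose such a time $t_0\in(0,\min(b,\ell))$ which is a Lebesgue point of $t\mapsto p_t\in L^1(\mathbb R^d)$ and satisfies
$$L\int_0^{t_0}\!\!\int|v|\,p<\varepsilon.$$
Set $\pi=p_{t_0}$.

*Step 3: sorting the preimage of $A$.* Let $A_1=Z_{t_0,b}^{-1}(A)$, where $Z$ is the flow of $v$ on $[t_0,T]$. In each $C_i$, select whole cells and part of one further cell so that their total $\pi$-mass equals that of $A_1\cap C_i$. Let $A_0$ consist of the selected sets together with $A_1\setminus\bigcup_iC_i$. If $G$ is the union of the selected whole cells, then
$$\int|\psi_G-1_{A_0}|\,\pi<3\varepsilon.$$

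Apply Lemma 5.2, and precede the resulting transition by a linear interpolation from $\psi_G$. We obtain $(j,\phi)$ with
$$\phi_0=\psi_G,\qquad\|j\|_{L^1}\le c_d\ell,\qquad\|\pi\,\partial_s\phi+j\cdot\nabla\phi\|_{L^1}+\int|\phi_1-1_{A_1}|\,\pi\le4\varepsilon.\tag{5.2}$$

*Step 4: inserting the transition.* Let $0<\tau<t_0$. For $t\in[t_0-\tau,t_0]$, put $s=(t-t_0+\tau)/\tau$ and
$$u(t,x)=v(t,x)+\frac{j(s,x)}{\tau\,p_t(x)},\qquad\Psi(t,x)=\phi(s,x).$$
Set $u=v$ at all other times, and $\Psi=\psi_G$ for $t\le t_0-\tau$. The correction is bounded and compactly supported, so $u\in\mathcal V_q$ and (5.1) holds. Furthermore,
$$\begin{aligned}\int_0^{t_0}\!\!\int|\partial_t\Psi+u\cdot\nabla\Psi|\,p\le{}&\varepsilon+\|\pi\,\partial_s\phi+j\cdot\nabla\phi\|_{L^1}\\&+\operatorname{Lip}(\phi)\int_{t_0-\tau}^{t_0}\Big(\frac{\|p_t-\pi\|_{L^1}}\tau+\int|v|\,p_t\Big)dt.\end{aligned}$$
Choose $\tau$ so small that the last term is less than $\varepsilon$.

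Let $\rho$ be a solution for $u$ on $[0,b]$ with $|\rho_t|\le\mu_t$ and $\rho_0=0$. By (2.1) and (5.2), $|\rho_{t_0}(A_1)|\le6\varepsilon$. Since $u=v$ after $t_0$, Theorem 4.1(2) gives
$$\rho_b(A)=\rho_{t_0}(A_1)<\kappa.$$
Thus $u\notin E_0$. ∎

The theorem also gives a deterministic form of the dynamic description of Wasserstein curves.

**Corollary 5.3.** Let $1<q<\infty$. Let $(\mu_t)$ be absolutely continuous in the Wasserstein space $(\mathcal P_q,W_q)$, with metric derivative $|\mu'|\in L^q(0,T)$. Suppose that $p$ and $1/p$ are locally bounded on $[0,T]\times\mathbb R^d$. Then
$$\inf\Big\{\int_0^T\!\!\int|v|^qp\ :\ v\in\mathcal V_1\text{ is well posed on }[0,T]\Big\}=\int_0^T|\mu'|^q(t)\,dt.$$

*Proof.* By [7, Theorem 8.3.1], the right side is the minimum over all admissible velocities. Extend the curve as a constant on $[-1,0]$, and extend a minimizer by zero. Then apply the density statement of Theorem 5.1 on $[-1,T]$. ∎

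## 6. Itô processes with irregular drift

**Assumption (X).** The process (1.1) satisfies the following conditions.

- **(X1)** The matrix $\Sigma=\sigma\sigma^\top$ is Borel, is Lipschitz in $x$ uniformly in $t$, and satisfies $\alpha_0I\le\Sigma\le\alpha_0^{-1}I$ for some $\alpha_0>0$.
- **(X2)** The drift is progressively measurable, and $|f_t|\le\Gamma(|X_t|)$ for a nondecreasing function $\Gamma:[0,\infty)\to[0,\infty)$.
- **(X3)** $\mathbb E|X_0|^2+\mathbb E\int_0^T|f_t|^2\,dt<\infty$.

For example, (X2) and (X3) hold when $X_0\in L^2$ and $f_t=f(t,X_t)$ for any Borel function with $|f(t,x)|\le C(1+|x|)$.

**Theorem 6.1 (Deterministic Gyöngy theorem).** Assume (X), and let $\mu_t=\operatorname{Law}(X_t)$. There is an admissible field that is well posed on $[0,T]$ if and only if $\mu_0$ has no atoms. In that case, for any $\varepsilon,\delta>0$, it can be chosen of the form
$$u=v^{\rm PF}+\frac jp,\qquad\nabla\cdot j=0,\qquad\int_0^T\!\!\int|j|+\int_\delta^T\!\!\int\frac{|j|^2}p<\varepsilon.\tag{6.1}$$
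Its flow is unique, stable and invertible in the sense of Theorem 4.1, and
$$\operatorname{Law}\big(Z_{0,t}(X_0)\big)=\operatorname{Law}(X_t)\qquad\text{for all }t\in[0,T].$$
If $\mu_0$ has atoms, there is still a field of the form (6.1) that is well posed on $(0,T]$.

The only probabilistic input is the following lemma, proved in Appendix B. We write $\mathcal I(p)=\int|\nabla\log p|^2p$ for the Fisher information.

**Lemma 6.2.** Under (X), Assumption (N) holds and $\int_0^T\sqrt t\,\mathcal I(p_t)\,dt<\infty$.

*Proof of Theorem 6.1.* By Lemma 6.2, $\int_\delta^T\mathcal I(p_t)\,dt<\infty$ for every $\delta>0$. By the Cauchy–Schwarz inequality,
$$\int_0^T\!\!\int|\nabla p|\le\Big(\int_0^T\sqrt t\,\mathcal I(p_t)\,dt\Big)^{1/2}\Big(\int_0^Tt^{-1/2}\,dt\Big)^{1/2}<\infty.$$
Also $\bar f\in L^2(p\,dx\,dt)$, and $\nabla\cdot\Sigma$ is bounded. The Fokker–Planck equation therefore shows that $v^{\rm PF}\in\mathcal V_2$. Apply Theorems 3.1, 4.1 and 5.1 with $q=2$. ∎

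## 7. Counterexamples

### 7.1 The correction is needed

**Example 7.1.** Let $X$ be planar Brownian motion started from $(U,0)$, where $U$ is standard normal. Then
$$v^{\rm PF}(t,x)=\Big(\frac{x_1}{2(1+t)},\frac{x_2}{2t}\Big),$$
and its integral curves are $t\mapsto(\sqrt{1+t}\,y,\sqrt t\,z)$. To reproduce the marginals, $y$ and $z$ must be independent standard normals. The starting point determines only $y$, so no deterministic flow of the PF-ODE has the right marginals. By Theorem 6.1, arbitrarily small corrections have an a.e. invertible flow from the line to the plane.

The PF-ODE can also fail with smooth data and a smooth score. There are bounded, compactly supported, divergence-free planar fields $w$ for which bounded solutions of the continuity equation are not unique [18, 1]. Take a smooth positive density $p$ that is constant near the support of $w$ and Gaussian at infinity. The diffusion with $\sigma=I$ and drift $\frac12\nabla\log p+w$ has stationary density $p$, and its probability-flow velocity is $w$.

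### 7.2 The regularity threshold

**Proposition 7.2.** Let $\Omega$ be an increasing concave modulus of continuity with $\Omega(r)/r\to\infty$ as $r\downarrow0$. In every dimension there are diffusions on $[0,2]$, with standard Gaussian initial law and pathwise uniqueness, which satisfy (N) and have the following properties, respectively.

- **(a)** The drift is zero, $\frac12I\le\Sigma\le2I$, and $\Sigma$ has modulus $\Omega$ in $x$. No field with $pv\in L^1_{\rm loc}((0,2)\times\mathbb R^d)$ solves (1.2).
- **(b)** We have $\Sigma=I$, and the drift is bounded with modulus $\Omega$ in $x$. No field in $L^1_{\rm loc}((0,2);BV_{\rm loc})$ solves (1.2).

Part (a) shows that Theorem 6.1 fails even for log-Lipschitz $\Sigma$. In part (b), Theorem 6.1 applies although no admissible field is BV.

*Proof.* Let $g_t$ be the density of $\mathcal N(0,(1+t)I)$, and fix a nonzero $\chi\in C_c^\infty(\mathbb R^d)$. For $k\ge1$ let $I_k=[1-2^{1-k},1-2^{-k}]$. Choose $\lambda_k\to\infty$ such that
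$$2^{-k}\lambda_k^2\in2\pi\mathbb N,\qquad\varepsilon_k:=\Omega(1/\lambda_k)\le1,\qquad\varepsilon_k\lambda_k\ge2^k.$$
For a small constant $c>0$, define
$$\psi(t,x)=c\,\varepsilon_k\lambda_k^{-2}\sin(\lambda_k^2t)\sin(\lambda_kx_1)\chi(x)\quad\text{for }t\in I_k,$$
and set $\psi=0$ for $t\ge1$. This function is Lipschitz in time. The function $R=2\partial_t\psi-\Delta\psi$ satisfies $|R|\le Cc\varepsilon_k$ and $|\nabla R|\le Cc\varepsilon_k\lambda_k$ on $I_k$.

Let $\mathbf e$ be the first coordinate vector, and take
$$\begin{array}{llll}\text{(a)}&p=g+\partial_1^2\psi,&f=0,&\Sigma=I+(R/p)\,\mathbf e\otimes\mathbf e,\\[2pt]\text{(b)}&p=g+\partial_1\psi,&f=-(R/2p)\,\mathbf e,&\Sigma=I.\end{array}$$
For small $c$, each $p_t$ is a probability density between $g_t/2$ and $2g_t$. Direct substitution shows that $p$ solves the corresponding Fokker–Planck equation. For $t\in I_k$, concavity of $\Omega$ gives
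$$|(R/p)(t,x)-(R/p)(t,y)|\le Cc\,\varepsilon_k\min(1,\lambda_k|x-y|)\le Cc\,\Omega(|x-y|).$$
The stated bounds on the coefficients follow when $c$ is small.

The coefficients are bounded, and they are Lipschitz in $x$ on $[1,2]$ and on every $[0,1-\delta]$. Hence the SDE has a pathwise unique solution. For bounded coefficients, every narrowly continuous probability solution of the Fokker–Planck equation is the marginal flow of a weak solution [20, Theorem 2.6]. The marginals are therefore $p_t$.

In case (a), test with $\varphi_k=\lambda_k^{-1}\sin(\lambda_kx_1)\chi(x)$. These functions have uniformly bounded gradients and a common compact support. For $t\in I_k$,
$$\int\varphi_k\,\partial_1^2\psi\,dx=-\frac{c\,\varepsilon_k}{\lambda_k}\sin(\lambda_k^2t)\int|\partial_1\varphi_k|^2\,dx,$$
and the last integral tends to $\frac12\int\chi^2$. The term $\int\varphi_kg_t$ has variation $O(2^{-k})$ on $I_k$. Since $\varepsilon_k\lambda_k2^{-k}\ge1$, the variation of $\int\varphi_kp_t$ on $I_k$ stays bounded away from zero. Equation (1.2) would bound this variation by
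$$C\int_{I_k}\int_{\operatorname{supp}\chi}|v|\,p,$$
which tends to zero if $pv$ is locally integrable. This is a contradiction.

In case (b), $p$ is uniformly Lipschitz in $x$. A velocity in $L^1_{\rm loc}BV_{\rm loc}$ would make $\partial_tp=-\nabla\cdot(pv)$ a locally finite measure. However, for large $k$,
$$\int_{I_k}\int|\partial_t\partial_1\psi|\ge c'\varepsilon_k\lambda_k2^{-k}\ge c'>0.$$
Thus $\partial_tp$ has infinite mass near $t=1$. ∎

### 7.3 Assumption (N) cannot be omitted

Let $K\subset(0,1)$ be a Cantor set of positive measure. Let $V$ and $U$ be independent and uniform on $K$ and $[-1,1]$, respectively. The process $Y_t=((t-V)U,V)$, $t\in[0,1]$, has Lipschitz paths and absolutely continuous marginals.

Consider any admissible field and any representation $\eta$ given by Theorem 2.4. Almost every curve stays in the closed set $\{|x_1|\le|t-x_2|,\ x_2\in K\}$. Its second coordinate is therefore constant, and it passes through $(0,x_2)$ at time $x_2$.

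Conditionally on $x_2$, join the parts before and after this time independently. The result is a measure on integral curves with the same marginals, under which $\gamma_1$ is not a function of $\gamma_0$. By Theorem 4.1(3), no admissible field is well posed.

## 8. Implications for generative modeling

1. **Singular data do not prevent exact deterministic encoding.** Under (X), every atomless data law has an ODE encoder and decoder that are a.e. inverse to each other and reproduce all the diffusion marginals. No early stopping is required.

2. **Well-posedness has an arbitrarily small cost in score-matching loss.** The field (6.1) is the probability-flow velocity associated with the modified score $\nabla\log p-2\Sigma^{-1}j/p$. Its loss on $[\delta,T]$ is at most $4\varepsilon/\alpha_0^2$, and it introduces no error in the marginals.

3. **The same conclusion holds for flow matching.** Suppose an interpolating process $Y$ satisfies (N) and condition (a) of Theorem 5.1. Its regression field $\mathbb E[\dot Y_t\mid Y_t=x]$ is then a limit of well-posed fields with exactly the same marginals, whatever the coupling of the endpoints.

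4. **The result is an existence theorem.** The correction comes from Baire's theorem, the flow is defined almost everywhere, and the stability statement has no rate. Proposition 7.2(b) shows that some roughness is unavoidable, since an exact velocity need not exist in any Lipschitz, Sobolev or BV class.

## References

[1] G. Alberti, G. Crippa, A. Mazzucato, *Exponential self-similar mixing by incompressible flows*, J. Amer. Math. Soc. 32 (2019).

[2] L. Ambrosio, *Transport equation and Cauchy problem for BV vector fields*, Invent. Math. 158 (2004).

[3] L. Ambrosio, S. Bianchini, F. Renzi, F. Vitillaro, *Non-branching properties of regular Lagrangian flows and well posedness of the continuity equation in the class of nonnegative solutions*, arXiv:2610.17129.

[4] L. Ambrosio, M. Colombo, G. De Philippis, A. Figalli, *Existence of Eulerian solutions to the semigeostrophic equations in physical space: the 2-dimensional periodic case*, Comm. Partial Differential Equations 37 (2012).

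[5] L. Ambrosio, G. Crippa, *Continuity equations and ODE flows with non-smooth velocity*, Proc. Roy. Soc. Edinburgh Sect. A 144 (2014).

[6] L. Ambrosio, A. Figalli, *Geodesics in the space of measure-preserving maps and plans*, Arch. Ration. Mech. Anal. 194 (2009).

[7] L. Ambrosio, N. Gigli, G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.

[8] D. G. Aronson, J. Serrin, *Local behavior of solutions of quasilinear parabolic equations*, Arch. Ration. Mech. Anal. 25 (1967).

[9] P. Bernard, *Some remarks on the continuity equation*, arXiv:1203.2895.

[10] S. Bianchini, P. Bonicatto, *A uniqueness result for the decomposition of vector fields in $\mathbb R^d$*, Invent. Math. 220 (2020).

[11] S. Bianchini, M. Zizza, *Properties of mixing BV vector fields*, arXiv:2110.03581.

[12] V. I. Bogachev, N. V. Krylov, M. Röckner, S. V. Shaposhnikov, *Fokker–Planck–Kolmogorov Equations*, American Mathematical Society, 2015.

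[13] C. Boubel, N. Juillet, *On absolutely continuous curves in the Wasserstein space over $\mathbb R$ and their representation by an optimal Markov process*, arXiv:2105.02495.

[14] Y. Brenier, W. Gangbo, *$L^p$ approximation of maps by diffeomorphisms*, Calc. Var. Partial Differential Equations 16 (2003).

[15] F. Cianfrocca, S. Modena, *On some typicality and density results for nonsmooth vector fields and the associated ODE and continuity equation*, arXiv:2507.22754.

[16] R. Cont, *Mimicking diffusion processes with differential equations*, arXiv:2607.25685.

[17] R. Cont, *Reflected diffusion, no-flux continuity equations and confined Lagrangian flows in bounded domains*, arXiv:2607.28344.

[18] N. Depauw, *Non unicité des solutions bornées pour un champ de vecteurs BV en dehors d'un hyperplan*, C. R. Math. Acad. Sci. Paris 337 (2003).

[19] R. J. DiPerna, P.-L. Lions, *Ordinary differential equations, transport theory and Sobolev spaces*, Invent. Math. 98 (1989).

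[20] A. Figalli, *Existence and uniqueness of martingale solutions for SDEs with rough or degenerate coefficients*, J. Funct. Anal. 254 (2008).

[21] N. A. Gusev, *On the one-dimensional continuity equation with a nearly incompressible vector field*, Commun. Pure Appl. Anal. 18 (2019).

[22] I. Gyöngy, *Mimicking the one-dimensional marginal distributions of processes having an Itô differential*, Probab. Theory Related Fields 71 (1986).

[23] P.-L. Lions, *Sur les équations différentielles ordinaires et les équations de transport*, C. R. Acad. Sci. Paris Sér. I 326 (1998).

[24] G. Loeper, *On the regularity of the polar factorization for time dependent maps*, Calc. Var. Partial Differential Equations 22 (2005).

[25] R. J. McCann, *A convexity principle for interacting gases*, Adv. Math. 128 (1997).

[26] W. Orlicz, *Zur Theorie der Differentialgleichung $y'=f(x,y)$*, Bull. Acad. Polon. Sci. Sér. A (1932).

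[27] A. Shnirelman, *Generalized fluid flows, their approximation and applications*, Geom. Funct. Anal. 4 (1994).

[28] Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, B. Poole, *Score-based generative modeling through stochastic differential equations*, ICLR, 2021.

[29] M. Turpin, N. Michael, V. Kumar, *CAPT: Concurrent assignment and planning of trajectories for multiple robots*, Int. J. Robotics Research 33 (2014).

## Appendix A. Proof of Lemma 5.2

The constant $c_d$ may change from line to line.

*Step 1: exchanging two boxes.* Let $Q,Q'$ be disjoint closed boxes in one cube $C_i$, and let $M>0$. Put
$$\operatorname{err}(Q)=\int_Q\big|\pi-M/|Q|\big|.$$
Suppose that $g:\mathbb R^d\to[0,1]$ equals $1$ on $Q$ and $0$ on $Q'$. We construct transitions from $g$ to $g-1_Q+1_{Q'}$ with cost at most $c_dM\ell$, whose defect exceeds $\operatorname{err}(Q)+\operatorname{err}(Q')$ by arbitrarily little.

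The boxes are separated in some coordinate, and $d\ge2$. After relabelling coordinates we may thus write
$$Q=[l,u]\times S,\qquad Q'=[l',u']\times S',\qquad S\cap S'=\emptyset.$$
Call the first coordinate direction $\mathbf e$ vertical. Let $K_+$ consist of the two top faces and a polygonal path joining their centres. This path rises vertically to the top of $C_i$, runs horizontally, and descends vertically. Define $K_-$ in the same way using the bottom faces. The sets $K_\pm$ are disjoint, compact and Lebesgue-null, and they meet the boxes only in these faces.

For $(y,y')\in S\times S'$, form a closed loop of length at most $c_d\ell$. It goes up through $Q$ at position $y$, crosses within $K_+$, goes down through $Q'$ at position $y'$, and returns within $K_-$. Let $\Xi$ be $M$ times the average over $(y,y')$ of the oriented tangent measures of these loops. Then $\nabla\cdot\Xi=0$, the total variation of $\Xi$ is at most $c_dM\ell$, and
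$$\Xi=\Xi^{\rm a}\mathcal L^d+\Xi^{\rm s},\qquad\Xi^{\rm a}=M\Big(\frac{1_Q}{|S|}-\frac{1_{Q'}}{|S'|}\Big)\mathbf e,\qquad\operatorname{supp}\Xi^{\rm s}\subset K_+\cup K_-.$$

Fix a small $\delta>0$. Let $H$ be smooth and nondecreasing, with $H=0$ on $(-\infty,-\delta]$ and $H=1$ on $[\delta,\infty)$. For $s\in[2\delta,1-2\delta]$, define
$$\psi(s,x)=\begin{cases}H\big(\frac{x_1-l}{u-l}-s\big)&\text{near }Q,\\[2pt]H\big(\frac{x_1-l'}{u'-l'}-1+s\big)&\text{near }Q',\\[2pt]1&\text{near }K_+,\\0&\text{near }K_-.\end{cases}$$
These formulas are consistent on a small neighbourhood $O$ of $K=Q\cup Q'\cup K_+\cup K_-$. On $Q$ we have $(M/|Q|)\,\partial_s\psi+\Xi^{\rm a}\cdot\nabla\psi=0$, and the analogous identity holds on $Q'$.

Take $\chi\in C_c^\infty(O;[0,1])$ equal to $1$ near $K$. Take also a Lipschitz approximation $\tilde g$ of $g$ in $L^1(\pi)$, with values in $[0,1]$. Set $\phi=\chi\psi+(1-\chi)\tilde g$. Since $\psi$ is monotone in $s$, we have $\int|\partial_s\phi|\,ds\le\chi$. Hence
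$$\|\pi\,\partial_s\phi+\Xi^{\rm a}\cdot\nabla\phi\|_{L^1}\le\operatorname{err}(Q)+\operatorname{err}(Q')+\int_{O\setminus K}\pi.$$
The last integral and both endpoint errors are arbitrarily small for suitable choices of $\delta$, $O$ and $\tilde g$.

Finally, let $j$ be a spatial mollification of $\Xi$. The function $\phi$ is constant near $K_+$ and near $K_-$. The mollified singular part therefore contributes nothing to $j\cdot\nabla\phi$ once the mollification radius is small. The remaining part converges to $\Xi^{\rm a}$ in $L^1$. Rescaling the time interval to $[0,1]$ gives the required transition.

*Step 2: general sets.* Assume $\varepsilon<1$. In each $C_i$, the disjoint sets $A_0\setminus A_1$ and $A_1\setminus A_0$ have equal $\pi$-mass. Approximate them in $\pi$-measure by disjoint finite unions of dyadic subcubes. Refine the grid until $\pi$ is close in $L^1$ to its averages $\bar\pi$ over the subcubes.

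For small $M>0$, cut the selected subcubes into slabs of $\bar\pi$-mass $M$. Discard the remainders, and discard surplus slabs so that the two families have equal size in each $C_i$. Shrink the remaining slabs slightly. We obtain pairwise disjoint closed boxes $Q_k,Q_k'$, $1\le k\le N$, with each pair in one cube, such that
$$\int_{(A_0\setminus A_1)\triangle\bigcup Q_k}\!\pi\ +\int_{(A_1\setminus A_0)\triangle\bigcup Q_k'}\!\pi\ +\sum_k\big(\operatorname{err}(Q_k)+\operatorname{err}(Q_k')\big)<\frac\varepsilon4.$$
In particular $NM\le2$.

Modify $1_{A_0}$ so that it equals $1$ on every $Q_k$ and $0$ on every $Q_k'$. Then exchange the pairs successively using Step 1. The initial and final functions are within $\varepsilon/4$ of $1_{A_0}$ and $1_{A_1}$ in $L^1(\pi)$. The total defect can thus be made at most $\varepsilon$, and the total cost is at most $c_dNM\ell\le2c_d\ell$. ∎

## Appendix B. Proof of Lemma 6.2

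*Density bounds.* Continue $X$ beyond time $T$ as a Brownian motion. By Itô's formula, its marginals solve the Fokker–Planck equation with matrix $\Sigma$ and locally bounded drift $\bar f$.

For a uniformly elliptic matrix that is Lipschitz in space and a locally bounded drift, such a solution has a locally Hölder continuous density at positive times, with $\nabla p\in L^2_{\rm loc}$ [12, Section 6.4]. This density is a weak solution of
$$\partial_tp=\nabla\cdot\Big(\tfrac12\Sigma\nabla p+\big(\tfrac12\nabla\cdot\Sigma-\bar f\big)p\Big),$$
whose coefficients are locally bounded. By the parabolic Harnack inequality [8], a zero of $p$ would force $p$ to vanish at all earlier positive times. This is impossible for probability densities. Thus $p$ is continuous and positive, and (N) holds.

*Fisher information.* Let $\xi$ be an independent standard Gaussian vector. For $0<\varepsilon\le1$, let $p_t^\varepsilon$ be the density of $X_t^\varepsilon=X_t+\sqrt\varepsilon\,\xi$. Convolving the Fokker–Planck equation shows that $p^\varepsilon$ solves a continuity equation with velocity
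$$v^\varepsilon=g^\varepsilon-\tfrac12\Sigma\nabla\log p^\varepsilon,$$
where
$$g^\varepsilon(t,x)=\mathbb E\Big[f_t+\frac{\Sigma(t,X_t)-\Sigma(t,X_t^\varepsilon)}{2\sqrt\varepsilon}\,\xi\ \Big|\ X_t^\varepsilon=x\Big].$$
By (X1) and Jensen's inequality,
$$\int|g^\varepsilon|^2p_t^\varepsilon\le G(t):=2\,\mathbb E|f_t|^2+C.$$
The function $G$ is integrable and independent of $\varepsilon$.

Write $\mathcal I_t=\mathcal I(p_t^\varepsilon)$ and $\mathcal H_t=\int p_t^\varepsilon\log p_t^\varepsilon$. We have $\mathcal I_t\le d/\varepsilon$, so $v^\varepsilon\in L^2(p^\varepsilon dx\,dt)$. The second moments are bounded by (X3). The chain rule for entropy along Wasserstein curves [7, Sections 10.1.2 and 10.4] then shows that $\mathcal H$ is absolutely continuous and
$$\dot{\mathcal H}_t=\int\nabla\log p_t^\varepsilon\cdot v^\varepsilon\,p_t^\varepsilon\le-\frac{\alpha_0}4\mathcal I_t+\frac{G(t)}{\alpha_0}.$$

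Multiply by $\sqrt t$ and integrate by parts. The moment bound gives $\mathcal H_T\ge-C$, so
$$\frac{\alpha_0}4\int_0^T\sqrt t\,\mathcal I_t\,dt\le C+\frac12\int_0^Tt^{-1/2}\mathcal H_t\,dt.$$
The Euclidean logarithmic Sobolev inequality gives
$$\mathcal H_t\le\frac d2\log\frac{\mathcal I_t}{2\pi ed}\le\frac{\alpha_0}4\,t\,\mathcal I_t+C+\frac d2\log\frac1t.$$
Substituting this bound and absorbing the first term, we obtain $\int_0^T\sqrt t\,\mathcal I_t\,dt\le C$ uniformly in $\varepsilon$. Lower semicontinuity of the Fisher information and Fatou's lemma complete the proof. ∎
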